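# Identification and Estimation of Treatment Effects from Small Networks with Latently Confounded Social Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unobserved attributes often determine whom people befriend, whether they adopt a treatment, and how they fare. The usual remedy estimates each unit's attributes from its ties, which cannot be done when the data consist of many small networks. We show that such data nevertheless identify population direct and spillover effects, and we determine how much latent confounding they can absorb. Let units belong to $K$ unobserved types that affect ties, adoption and outcomes in an unrestricted way. Networks of $n$ units generically identify every effect when $K\le 2^{(1/4-o(1))n^2}$. When $K\ge 2^{(1/4+o(1))n^2}$ and outcomes are binary, they generically identify none. The critical network size is therefore $(2+o(1))\sqrt{\log_2K}$, whereas existing results need $2K$ units to identify the formation model alone. Networks larger by a factor $\sqrt2$ suffice even if the analyst does not know that the number of types is finite. The source of identification is the graph among the other members of a unit's group, so no instrument or negative control has to be collected. We give an estimator that is asymptotically normal as the number of networks grows and their size stays fixed.

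*Keywords:* Causal Inference, Generic Identification, Interference, Latent Homophily, Stochastic Block Model

## 1 Introduction

Studies of spillovers compare people who have treated friends with people who do not. In observational data the two differ in many respects, because friendships and treatments are both chosen. When some of the attributes behind these choices are unobserved, the comparison mixes influence with selection (Shalizi and Thomas, 2011).

Liu (2026) treats the network as part of the assignment and builds a generalized propensity score that averages over it. The score identifies population effects from many small groups, including effects at exposure levels that poorly connected units cannot reach. It requires ties and treatments to be unconfounded given observed covariates. For large groups, that paper suggests plugging in estimated latent attributes. For small groups, it lists latent attributes that affect outcomes as a case the method cannot handle. This paper asks whether any method can, and how large the groups have to be.

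We give a sharp answer for latent attributes that take finitely many values. Groups of $n$ units can absorb $2^{n^2/4+o(n^2)}$ latent types, and in general no more. The types may shift every link probability, the adoption probability and the mean of every potential outcome. Below the threshold, all population effects are identified outside a null set of parameters. Above it, with binary outcomes, no effect is identified outside a null set.

The new ingredient is the information used. A unit's own ties say little about its type, since its degree takes only $n$ values. But given those ties, the pattern of ties *among the other members* also depends on its type, and there are about $2^{n^2/2}$ such patterns. We show that they supply as many independent equations as could be hoped for. If the assignment model were known, they would absorb about $2^{n^2/2}$ types. Having to learn its $K^2/2$ link probabilities halves the exponent.

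The results have a price. Types are drawn independently within groups, and a unit's potential outcomes depend on its own type only. The results are generic and not uniform, so the variance of an estimator can be large when types are numerous or similar.

Our work is related to three literatures. The first adjusts for latent attributes using the network. Goldsmith-Pinkham and Imbens (2013) fit a parametric model with two types. Auerbach (2022), McFowland and Shalizi (2023), Starck (2025) and Zeleneev (2026) estimate or match on latent attributes as one network grows. Clark (2026) develops sensitivity bounds. The second is proximal causal inference (Miao et al., 2018; Cui et al., 2024), which Egami and Tchetgen Tchetgen (2024) apply to peer effects. Our weights are treatment bridge functions in that sense, and they also resemble the functional differencing of Bonhomme (2012). Proximal methods assume that suitable proxies are available and complete. We prove that the network supplies a complete one, and find where this stops being enough.

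The third literature, technically the closest, concerns identification of the stochastic block model. For $K$ blocks, Allman et al. (2009, 2011) prove generic identification from a number of nodes of order $K^4$, and Celisse et al. (2012) reduce this to $2K$. Jochmans (2024) needs only four nodes, but uses edge weights rich enough to separate the blocks. Lovász and Sós (2008) show that a block model is determined among all graphons by finitely many subgraph densities. Grzesik et al. (2024) show that $2K+1$ nodes suffice for this when the blocks have distinct degrees. Sogan and Rebafka (2026) study when rooted motifs distinguish latent positions. For binary ties, all the bounds we know of are at least linear in $K$. Ours are of order $\sqrt{\log K}$.

Section 2 gives an example and Section 3 the framework. Section 4 states the results on identification and estimation. Section 5 discusses extensions and Section 6 concludes. Proofs are in the appendix.

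## 2 A Motivating Example

Liu (2026) studies a communication technology in 16 Ugandan villages. The estimated effect of having one adopter friend falls from 0.034 to 0.010 once estimated latent attributes enter the adoption and outcome models. That adjustment is possible because most of the villages have more than a hundred respondents. In a study of classrooms or work teams it would not be.

A stylized case shows what can replace it. Groups have three members, and each is a joiner or a loner with probability $1/2$. Two joiners always link, and loners never link. Set adoption aside, and suppose we want the population mean of the outcome a person would have without ties. Four fifths of isolated people are loners, so their average outcome is biased. Inverse probability weighting cannot help, because the probability of isolation depends on the unobserved type.

Now look at the other two members. Give an isolated person weight $4$ if they are unlinked and weight $-8$ if they are linked. Give everyone else weight zero. A joiner is isolated only when both others are loners, so her expected weight is $4\cdot\frac14=1$. A loner's expected weight is $4\cdot\frac34-8\cdot\frac14=1$. The weighted mean outcome is therefore unbiased, whatever the outcomes of the two types.

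Two questions remain in general: whether such weights exist, and whether the data reveal them.

## 3 Setup

### 3.1 Notation

We observe $G$ independent and identically distributed groups of $n\ge3$ units, and usually omit the group index. A group has an undirected adjacency matrix $\mathbf W$, binary treatments $\mathbf D$ and outcomes $\mathbf Y$. Unit $i$ has degree $\deg_i=\sum_jW_{ij}$, has $Z_i=\sum_jW_{ij}D_j$ treated neighbors, and has an unobserved attribute $U_i$.

Write $[k]=\{1,\dots,k\}$. Let $g_r$ be the number of graphs on $r$ vertices up to isomorphism, so that
$$2^{\binom r2}/r!\le g_r\le 2^{\binom r2}.$$

### 3.2 Potential outcomes and causal quantities of interest

**Assumption 1 (Exposure mapping).** For a known function $e$, the effective treatment is $T_i=\big(D_i,\,e(D_i,Z_i,\deg_i,\sum_jD_j)\big)$, and $Y_i=Y_i(T_i)$.

This covers the number and the share of treated neighbors, thresholds, and effects of degree or of group saturation. It excludes effects on $i$ of ties between other people. Let $\mathcal T$ be the set of attainable levels, so $|\mathcal T|\le 2n^3$. Following Liu (2026), the estimands are the population quantities
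$$\mu(t)=\mathbb E[Y_i(t)],\qquad \tau(t,t')=\mu(t)-\mu(t').$$
Direct effects vary the first coordinate of $t$, and spillover effects vary the second.

### 3.3 Latent confounding of treatment assignment and network formation

**Assumption 2 (Dyadic link formation with latent attributes).** The $U_i$ are independent and identically distributed. Given $\mathbf U$, all treatments and links are independent, with
$$Pr(D_i=1\mid\mathbf U)=\pi(U_i),\qquad Pr(W_{ij}=1\mid \mathbf U)=\kappa(U_i,U_j).$$

**Assumption 3 (Latent unconfoundedness).** For every $t$, $\;\mathbb E[Y_i(t)\mid\mathbf U,\mathbf D,\mathbf W]=y_t(U_i)$.

The functions $\pi$, $\kappa$ and $y_t$ are unknown. Assumption 3 restricts means only, so outcomes may be dependent within a group.

In a *$K$-type model*, $U_i\in[K]$ with probabilities $w_a$. The assignment parameter is $\theta=(w,\pi,\kappa)$, and $\mu(t)=\sum_aw_ay_t(a)$. A property holds for *generic* parameters if it holds at all interior parameter values outside the zero set of a polynomial that does not vanish identically. The exceptions have Lebesgue measure zero. A quantity is *identified* within a class of models if it has the same value in every model of the class that produces the true distribution of $(\mathbf Y,\mathbf D,\mathbf W)$. The competing models need not be generic.

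## 4 A Weighting Approach for Small Networks

### 4.1 Weights that balance the latent type

If $U_1$ were observed, we would weight unit 1 by $1\{T_1=t\}/Pr(T_1=t\mid U_1)$. This works because the weight has conditional mean one given $U_1$. The next result provides an observable weight with the same property.

**Proposition 1 (Existence of balancing weights).** *Suppose Assumptions 1–3 hold with $K\le g_{n-1}$ types. For generic $\theta$ and every $t\in\mathcal T$, there is a function $\omega_t(\mathbf D,\mathbf W)$, determined by $\theta$, that vanishes unless $T_1=t$ and satisfies $\mathbb E[\omega_t\mid U_1]=1$. Consequently*
$$\mu(t)=\mathbb E[\omega_t(\mathbf D,\mathbf W)\,Y_1].\tag{1}$$

The proof fixes the treatment vector and the ties of unit 1, and varies only the graph among the others. It therefore applies even to units with no ties.

### 4.2 Learning the weights: how large must the groups be?

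Formula (1) identifies $\mu(t)$ once $\theta$ is known. We first give an explicit condition under which the data reveal $\theta$, with no prior knowledge of the latent distribution.

**Proposition 2 (Identification with an unrestricted latent distribution).** *Let $r\ge2$, $K\le g_r$ and $n\ge 2r+3$. Suppose Assumptions 1–3 hold with $K$ types and generic $\theta$.*

*(a) In any model satisfying Assumption 2, on any latent space, that gives the same distribution of $\mathbf W$, the latent space splits into $K$ sets of probabilities $w_a$, and the link function equals $\kappa_{ab}$ almost everywhere between sets $a$ and $b$.*

*(b) Every $\mu(t)$ is identified among $K$-type models. It is also identified among all models satisfying Assumptions 1–3 in which $\pi(u)$ depends on $u$ only through $\kappa(u,\cdot)$.*

The last restriction excludes confounders of adoption that have no effect on ties, which no network could reveal. The competitors may have continuous latent positions of any dimension. Groups of 11, 17 and 23 units accommodate 11, 1,044 and 12,005,168 types. The condition $n\ge2K$ would allow 5, 8 and 11.

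Our main result locates the threshold when the number of types is given.

**Theorem 1 (Threshold for identification).** *There are absolute constants $C$ and $n_0$ such that the following holds for $n\ge n_0$ under Assumptions 1–3.*

*(a) Suppose*
$$\log_2K\le \tfrac14n^2-Cn^{3/2}\log n .$$
*For generic $\theta$, the distribution of $(\mathbf D,\mathbf W)$ determines $\theta$ among $K$-type models, up to relabeling. Every $\mu(t)$ is identified among these models, whatever the functions $y_t$.*

*(b) Suppose*
$$\log_2K\ge \tfrac14n^2+Cn^{7/4},$$
*and let outcomes be binary and independent given $(\mathbf U,\mathbf D,\mathbf W)$. For generic $(\theta,y)$, no $\mu(t)$ and no $\tau(t,t')$ with $t\ne t'$ is identified. This remains so if the competitors are $K$-type models with outcomes of the same kind and parameters arbitrarily close to the truth.*

A count of parameters suggests the exponent, since about $2^{n^2/2}$ frequencies must determine about $K^2/2$ link probabilities. The count proves neither part. Enough equations need not have a unique solution, and an effect can be identified when the model is not.

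For part (a), we construct a model in which the graph on the common neighbors of two units spells out both of their types. This gives local identification. We then show that one additional unit turns local into global identification. For part (b), we show that the link probabilities can move the frequencies of all connected patterns independently. They can therefore conceal a change in the outcome model.

**Table 1: Number of latent types that groups of size $n$ can absorb**

| The analyst knows | Number of types | Status |
|---|---|---|
| The assignment model | $g_{n-1}=2^{(1/2-o(1))n^2}$ | Sufficient (Proposition 1) |
| Only the number of types | $2^{(1/4+o(1))n^2}$ | Sharp (Theorem 1) |
| Nothing about the latent distribution | $g_{\lfloor(n-3)/2\rfloor}=2^{(1/8-o(1))n^2}$ | Sufficient (Proposition 2) |

*Remark 1 (Individual types are not recovered).* The pair $(\mathbf D,\mathbf W)$ consists of $n(n+1)/2$ bits. The types are independent and enter symmetrically, so this pair carries at most $(n+1)/2$ bits of information about any one of them. Near the threshold, a type can have an entropy of about $n^2/4$ bits. The effects are thus identified although ties and treatments reveal a vanishing share of each unit's confounder.

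### 4.3 Estimation and inference

Let $p_{ig}(\theta)\in\mathbb R^K$ be the posterior distribution of $U_{ig}$ given $(\mathbf D_g,\mathbf W_g)$. Let $\hat\theta$ maximize the likelihood of the treatments and networks. We regress outcomes on posterior probabilities among the units at level $t$, and then average the coefficients:
$$\hat\mu(t)=\hat w^\top\Big(\sum_{i,g:\,T_{ig}=t}p_{ig}(\hat\theta)p_{ig}(\hat\theta)^\top\Big)^{-1}\sum_{i,g:\,T_{ig}=t}p_{ig}(\hat\theta)Y_{ig}.\tag{2}$$

**Proposition 3 (Asymptotic normality).** *Fix $n$ and $K$ as in Proposition 2 or Theorem 1(a). Suppose Assumptions 1–3 hold, $\theta$ is generic and $\mathbb E[Y_i^2]<\infty$. As $G\to\infty$, the vector $\sqrt G(\hat\mu(t)-\mu(t))_{t\in\mathcal T}$ converges to a centered normal distribution. The bootstrap that resamples groups estimates this distribution consistently.*

The posterior probabilities in (2) remain diffuse as $G$ grows. This causes no bias, because the conditional mean of the outcome is exactly linear in them.

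## 5 Extensions

### 5.1 Observed covariates

Suppose the pairs $(X_i,U_i)$ are independent and identically distributed, with $K$ types. Let $w$, $\pi$ and $y_t$ depend continuously on the unit's covariates, and $\kappa$ on those of the pair. The probabilities of the configurations $(\mathbf D,\mathbf W)$ given $\mathbf X$ are then continuous in $\mathbf X$, and so are the means of $Y_1$ times their indicators. Both are therefore determined at $\mathbf X=(x,\dots,x)$ for each $x$ in the support.

At such a point the model is that of Section 3, with a parameter $\theta(x)$. If $\theta(x)$ avoids the exceptional set for almost every $x$, Section 4 identifies $\mathbb E[Y_i(t)\mid X_i=x]$ and hence $\mu(t)$. We claim no rate of convergence for continuous covariates.

### 5.2 Networks without a treatment

Two of the results concern random graphs alone. Proposition 2(a) says that a generic $K$-block model is determined among all graphons by its subgraphs on $(2\sqrt2+o(1))\sqrt{\log_2K}$ vertices. A count of parameters shows that this order cannot be improved.

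Erdős et al. (1979) proved that the densities of the connected graphs on at most $n$ vertices vary independently, using a separate part of a host graph for each of them. Lemma 5 below shows that $2^{n^2/4+o(n^2)}$ blocks suffice, roughly the square root of the number of graphs. By the same count, this exponent is optimal.

## 6 Conclusion

Latent attributes that confound ties, adoption and outcomes need not be estimated in order to be adjusted for. With many independent groups, the ties among a unit's peers are enough, and the number of types they can absorb is $2^{n^2/4+o(n^2)}$. For groups of ordinary size, the binding constraint is therefore the number of groups.

Several limitations remain. Generic statements need not cover special families, such as those with equal expected degrees. We have not studied how the variance of (2) grows with $K$, or how to compute it when $K$ is large. The exponent $1/8$ in Proposition 2 may not be optimal. Theorem 1(b) concerns binary outcomes, and richer outcomes could serve as further proxies under additional assumptions. Group-level confounders and effects of peers' latent types are left for future work.

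# Supplementary Information

## A Proofs

A matrix with polynomial entries has full rank generically if it has full rank at one complex point. We may therefore test rank at parameter values that are not probabilities. We may also ignore the constraint $\sum_aw_a=1$. Our exceptional sets are invariant under a common rescaling of the vertex weights, and a proper algebraic set with this invariance cannot contain that hyperplane.

Write $[p]_1=p$ and $[p]_0=1-p$. A *base* is a finite set $B$ of types, with weights $w$ and a symmetric matrix $\kappa$. For a rooted graph $J$ and $x\in\mathbb C^B$, let
$$f_J(x)=\sum_\phi\ \prod_vw_{\phi(v)}\prod_{uv}\kappa_{\phi(u)\phi(v)}\prod_{v\sim\text{root}}x_{\phi(v)} .$$
Here $\phi$ maps the non-root vertices to $B$, and the middle product is over edges between non-root vertices. Put $x^a=(\kappa_{ab})_{b\in B}$. Then $f_J(x^a)$ is the probability that all edges of $J$ are present, given that the root has type $a$.

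Let $\mathcal P_r$ be the span of the $f_J$ with at most $r$ non-root vertices. Gluing roots gives $\mathcal P_r\mathcal P_s\subset\mathcal P_{r+s}$. For $\eta\in\{0,1\}^r$ and a graph $H$ on $[r]$, the polynomial
$$P^\eta_H(x)=\sum_{\phi:[r]\to B}\ \prod_jw_{\phi(j)}[x_{\phi(j)}]_{\eta_j}\prod_{j<l}[\kappa_{\phi(j)\phi(l)}]_{H_{jl}}$$
lies in $\mathcal P_r$. Let $\mathcal C_r$ be the span of the $P_H^{\mathbf 1}$. Equivalently, it is the span of the $f_J$ with exactly $r$ non-root vertices, all adjacent to the root.

### A.1 Proof of Proposition 1 (balancing weights)

**Lemma 1.** *Let $r\ge2$, and consider a generic base with $k$ types.*

*(a) If $k\le g_r$, the matrix $(P_H^\eta(x^a))_{a,H}$ has rank $k$ for every $\eta$. In particular, there are $\iota_a\in\mathcal P_r$ with $\iota_a(x^b)=1\{a=b\}$.*

*(b) If $k\ge2^r$, then $\dim\mathcal C_r=g_r$.*

*Proof.* For $\phi:[r]\to B$, let $p_\phi\in\mathbb C^{g_r}$ be the distribution of the isomorphism class of a random graph with vertex types $\phi$. Its entries are polynomials in $\kappa$. For $I\subset B$, let $L(I)$ be the span of the $p_\phi$ with $\phi([r])\subset I$.

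The coefficient of $\prod_jx_{\phi(j)}$ in $P_H^{\mathbf 1}$ is $p_\phi(H)$, up to nonzero factors that depend on $\phi$ alone or on $H$ alone. Hence $\dim\mathcal C_r=\dim L(B)$. Call its generic value $l_k$. This is nondecreasing in $k$.

For (b), we use a standard universal graph (compare Moon, 1965). Take the types $B_i=\{0,1\}^{i-1}$ for $i\le r$. For $j<i$, link $u\in B_i$ to the members of $B_j$ exactly when $u_j=1$. There are $2^r-1$ types, and every graph on $[r]$ is induced by some choice of one type from each $B_i$. So $l_k=g_r$.

*Step 1: if $r\ge3$, then $l_k\ge\min(k+1,g_r)$ for $k\ge2$.* With two types we can produce a clique of any size from $1$ to $r$ together with isolated vertices. So $l_2\ge r$, which settles $k\le r-1$.

It remains to show that $l_{k+1}=l_k$ implies $l_k=g_r$ when $k\ge r-1$. Take a generic base with $2k+1$ types. The spaces $L(I)$ with $|I|\in\{k,k+1\}$ have the same dimension and are nested when the sets are nested. Hence they all coincide. Thus $L([k])$ contains $p_\phi$ for an injective map $\phi$ into the last $k+1$ types.

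Hold the links among the first $k$ types fixed. The inclusion holds for a dense set of values of the links among the last $k+1$ types, and so for all values. Values in $\{0,1\}$ give every unit vector. Hence $l_k=g_r$.

*Step 2: induction on $k$.* The case $k=1$ is trivial. For $k=2$, take equal weights, $\kappa_{11}=3/4$, and all other entries $1/2$. Condition on the root's type and on its ties $\eta$. The other vertices then have independent types. Each has type 1 with probability $1/2$ if the root has type 2, and with probability $3/5$ or $1/3$ if the root has type 1. Two given non-root vertices are linked with probability $\frac12+\frac14c$, where $c=1/4$ in the first case and $c\in\{9/25,1/5,1/9\}$ in the second. The two rows are not proportional.

Now suppose (a) holds for some $k$ with $2\le k<g_r$. The part of $P_H^\eta$ of degree $r$ is $\pm P_H^{\mathbf 1}$. By Step 1, the vectors $(P_H^\eta(x))_H$ span at least $k+1$ dimensions as $x$ varies. Choose $x$ whose vector is outside the span of the $k$ existing rows. Add a type with weight zero and links $x$. The existing rows are unchanged, and the rank is $k+1$. ∎

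To prove Proposition 1, fix a treatment vector $\mathbf d$ and ties $\eta$ of unit 1 that give $T_1=t$. Consider the matrix with entries
$$Pr(\mathbf D=\mathbf d,\ \mathbf W_{1\cdot}=\eta,\ \text{the other units form }H\mid U_1=a).$$
At $\pi\equiv1/2$ these equal $2^{-n}P_H^\eta(x^a)$ with $r=n-1$. By Lemma 1, the matrix generically has rank $K$. The equations $\mathbb E[\omega_t\mid U_1=a]=1$ therefore have a solution supported on these configurations. By Assumptions 1 and 3,
$$\mathbb E[\omega_tY_1]=\mathbb E[\omega_t\,y_t(U_1)]=\mathbb E[y_t(U_1)]=\mu(t).\qquad∎$$

### A.2 Proof of Proposition 2 (unrestricted latent distribution)

We force identities by integrating their squares, as in Lovász and Sós (2008). The improvement comes from Lemma 1.

Let $\lambda_a=\sum_b\kappa_{ab}w_b$. These numbers are generically distinct. Regard each $\iota_a$ of Lemma 1 as a fixed linear combination of rooted graphs, and let $\lambda$ denote the rooted edge. At every true type,
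$$\sum_a\iota_a=1,\qquad(\lambda-\lambda_a)\iota_a=0\quad(a\in[K]).\tag{3}$$
For each identity, the mean squared difference between the two sides is a linear combination of densities of graphs with at most $2r+3$ vertices. These densities are the same in the competing model. So (3) holds almost everywhere there, for the corresponding functions $\iota_a'(u)$ and $\lambda'(u)$.

Since the $\lambda_a$ are distinct, at most one $\iota_a'(u)$ is nonzero at almost every $u$. Thus the $\iota_a'$ are the indicators of a partition. Graphs with at most $2r+2$ vertices give
$$\int\iota_a'=w_a,\qquad \iint\iota_a'(u)\kappa'(u,v)\iota_b'(v)=w_aw_b\kappa_{ab}.$$

Let $M$ be the integral operator with kernel $\kappa'$, and let $\Pi$ be the orthogonal projection onto the span of the $\iota_a'$. Then $\Pi M\Pi$ has the true block kernel. Equality of the four-cycle densities gives $\operatorname{tr}M^4=\operatorname{tr}(\Pi M\Pi)^4$.

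Take an orthonormal eigenbasis of $\Pi M\Pi$ in the range of $\Pi$. For each member $\psi$, Jensen's inequality gives $\langle\psi,M^4\psi\rangle\ge\langle\psi,M\psi\rangle^4$. These vectors therefore account for all of $\operatorname{tr}M^4$, and $M$ vanishes on their orthogonal complement. As $M$ is self-adjoint, $M=\Pi M\Pi$. This proves (a).

In either class of competitors in (b), $\pi'$ is almost everywhere constant on each cell. The observable moment $\int\pi'\iota_a'=w_a\pi_a$ shows that the constant is $\pi_a$. Hence the weight of Proposition 1 has conditional mean one in the competing model too, and (1) gives the same $\mu(t)$. ∎

### A.3 Proof of Theorem 1(a) (identification)

Put $\alpha_a=w_a\pi_a$. For a graph $H$ whose vertices are plain or marked, let
$$\rho(H)=\sum_{\phi:V(H)\to[K]}\ \prod_{v\text{ plain}}w_{\phi(v)}\prod_{v\text{ marked}}\alpha_{\phi(v)}\prod_{uv\in E(H)}\kappa_{\phi(u)\phi(v)} .$$
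This equals $\mathbb E[\prod_{v\text{ marked}}D_v\prod_{uv\in E(H)}W_{uv}]$. In this subsection $\theta=(w,\alpha,\kappa)$ ranges over the whole complex affine space $\Omega$. Let $\Phi_n(\theta)$ list the $\rho(H)$ with at most $n$ vertices, and let $\mathcal A_n$ be their linear span.

**Lemma 2 (Local identification).** *For a suitable constant $C'$ and large $n$, suppose $n<\log_2K\le n^2/4-C'n^{3/2}\log n$. Then the Jacobian of $\Phi_n$ has full column rank at some point.*

*Proof.* Split the types into a base $B$ with $|B|=2^n$ and a remainder $A$. Let $s$ be the least integer with $g_s\ge 2^n$, so $s=O(\sqrt n)$. For a generic base, Lemma 1 provides $\iota_b\in\mathcal P_s$ for $b\in B$, and gives $\dim\mathcal C_j=g_j$ for $2\le j\le n$.

*Step 1: separation into three blocks.* Set $w=0$ and $\alpha=\varepsilon$ on $A$, and set $\alpha=0$ on $B$. Divide the column of $\kappa_{ab}$ by $\varepsilon$ once for each of its two indices that lies in $A$. Let $\varepsilon\to0$.

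Apart from a vertex whose weight is being differentiated, plain vertices must map to $B$. Marked vertices must map to $A$, and each contributes a factor $\varepsilon$. So in the limit each column is supported on rows with one particular number of marks:

| Marks | Columns | Entry in row $H$ |
|---|---|---|
| 0 | $w_b,\ \kappa_{bb'}\ (b,b'\in B)$ | derivative of $\rho(H)$ in the base model |
| 0 | $w_a\ (a\in A)$ | $\Psi_H(x^a)$, where $\Psi_H=\sum_vf_{(H,v)}$ |
| 1 | $\alpha_a\ (a\in A\cup B)$ | $f_H(x^a)$, with the mark as root |
| 1 | $\kappa_{ab}\ (a\in A,\ b\in B)$ | $\partial_bf_H(x^a)$ |
| 2 | $\kappa_{aa'}\ (a,a'\in A)$ | see Step 4 |

Here $(H,v)$ is $H$ rooted at $v$. It suffices to show that each block has full column rank for a generic base and generic $(x^a)_{a\in A}$. We may use a different test point for each block.

*Step 2: no marks.* Since $2s+3\le n$, Proposition 2(a) shows that the densities of the base model are locally injective in its parameters on an open set. By the constant rank theorem, the base columns are generically independent.

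Let $H$ have $n$ vertices, one of which, $v$, is adjacent to all the others. The part of $\Psi_H$ of degree $n-1$ is a positive multiple of $f_{(H,v)}$. The vectors $(\Psi_H(x))_H$ therefore span at least $\dim\mathcal C_{n-1}=g_{n-1}$ dimensions. This exceeds the number of columns in the block. We can thus choose the $x^a$ one at a time so that each raises the rank.

*Step 3: one mark.* The columns are linear functionals on $\mathcal P_{n-1}$. They are the values at $x^b$ for $b\in B$, and the values and gradients at $x^a$ for $a\in A$. The first are independent because the $\iota_b$ exist.

Joining a new root by an edge to the root of $\iota_b$ gives the polynomial $w_bx_b$. So $\mathcal P_{s+1}$ contains all affine functions.

Suppose some of the $x^a$ have been chosen. Let $\mathcal Q$ be the common kernel of the functionals chosen so far. Its codimension is at most $K(|B|+1)$. For $f\in\mathcal P_{n-s-2}$, the requirement that $fh\in\mathcal Q$ for all affine $h$ imposes at most $K(|B|+1)^2$ linear conditions. This is less than $g_{n-s-2}\le\dim\mathcal P_{n-s-2}$, so some $f\neq0$ satisfies them.

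Choose the next $x^a$ with $f(x^a)\ne0$. The products $fh$ take arbitrary values and gradients there. Hence the $|B|+1$ new functionals are independent on $\mathcal Q$, as required.

*Step 4: two marks.* Given a rooted graph $J$, replace its root by two adjacent marked vertices, each joined to all of the root's neighbors. The entry of this row in column $\kappa_{aa'}$ is $f_J(x^a\circ x^{a'})$, multiplied by 2 if $a\ne a'$. Here $\circ$ is the coordinatewise product. We must show that evaluations at the points $x^a\circ x^{a'}$, $a\le a'$, are independent on $\mathcal P_{n-2}$.

Let $q=\lceil\log_2n\rceil$ and $r=n-2-q(s+1)$, so $r=n-O(\sqrt n\log n)$. Inside $B$, choose disjoint sets $B_i\cong\{0,1\}^{i-1}$ for $i\le r$, and $q$ further types $\gamma_1,\dots,\gamma_q$. Write $i(k)$ for the $k$th binary digit of $i$. For $v=(v_1,\dots,v_r)\in\prod_iB_i$, with $v_{ij}$ the $j$th bit of $v_i$, define
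$$Q_v(x)=\sum_{\phi:[r]\to B}\ \prod_iw_{\phi(i)}x_{\phi(i)}\prod_{j<i}[\kappa_{\phi(i)\phi(j)}]_{v_{ij}}\prod_{i,k}[\kappa_{\phi(i)\gamma_k}]_{i(k)} .$$
For a generic base, $Q_v\in\mathcal P_{n-2}$. To see this, expand the brackets, and replace each fixed type $\gamma_k$ by a new vertex with $\iota_{\gamma_k}/w_{\gamma_k}$ attached. This uses $r+q(s+1)$ non-root vertices.

It therefore suffices that the matrix $(Q_v(x^a\circ x^{a'}))$ have full column rank generically. Its entries are polynomials in all the parameters, so we may test this at a special base.

Take $w\equiv1$. For $u\in B_i$, set $\kappa_{u\gamma_k}=i(k)$, and set $\kappa_{uu'}=u_j$ when $u'\in B_j$ and $j<i$. Extend by symmetry, and set all other entries to zero. The last product in $Q_v$ forces $\phi(i)\in B_i$. The middle product then forces $\phi(i)=v_i$. So
$$Q_v(x)=\prod_ix_{v_i}.$$

Name the elements of $A$ by distinct binary strings of length $L=\lceil\log_2K\rceil$. Partition $[L]$ into sets $I_1,\dots,I_r$, each either empty or satisfying $L\,4^{|I_i|}\le2^{i-1}$. The total capacity of these sets is $r^2/4-O(n\log n)$, which is at least $L$ when $C'$ is large.

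If $I_i$ is empty, put $x^c_u=1$ for all $c\in A$ and $u\in B_i$. Otherwise, assign a distinct $u\in B_i$ to each triple $(l,\xi,\xi')$ with $l\in[L]$ and $\xi,\xi'\in\{0,1\}^{I_i}$. For this $u$, put
$$x^c_u=1\{c_l=0,\ c|_{I_i}=\xi\}+1\{c_l=1,\ c|_{I_i}=\xi'\}.$$
The remaining coordinates are arbitrary.

Given $a\neq a'$, order them and choose $l$ so that $a_l=0$ and $a'_l=1$. Given $a=a'$, choose any $l$. Let $v_i$ correspond to $(l,a|_{I_i},a'|_{I_i})$ whenever $I_i$ is nonempty. Then $\prod_ix^c_{v_i}=1\{c\in\{a,a'\}\}$, and so
$$Q_v(x^c\circ x^{c'})=1\big\{\{c,c'\}\subset\{a,a'\}\big\}.$$
These rows form a triangular matrix with unit diagonal. ∎

The next lemma differentiates observables along vector fields, a device from nonlinear observability (Hermann and Krener, 1977). Its last step is the moment argument of Celisse et al. (2012). The lemma shows that the high moments needed in that argument do not have to be observed.

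**Lemma 3 (One more unit gives global identification).** *Suppose the Jacobian of $\Phi_n$ has full column rank somewhere. Then for generic $\theta$, every $\theta'\in\Omega$ with $\Phi_{n+1}(\theta')=\Phi_{n+1}(\theta)$ is a relabeling of $\theta$.*

*Proof.* Let $\Omega^\circ$ be the set where the Jacobian of $\Phi_n$ has full column rank. The image of $\Omega\setminus\Omega^\circ$ has smaller dimension than the image of $\Omega$. So for generic $\theta$, the whole fiber of $\Phi_n$ through $\theta$ lies in $\Omega^\circ$, and it is finite.

Consider the algebraic set $\{(\theta,\theta'):\Phi_{n+1}(\theta)=\Phi_{n+1}(\theta')\}$. Irreducible components whose first projection is not dense involve only nongeneric $\theta$. Let $V$ be any other component. Its first projection is dominant and generically finite. Near a generic point, $V$ is therefore the graph of a holomorphic map $\sigma$ from an open subset of $\Omega$ into $\Omega^\circ$. By construction, $f\circ\sigma=f$ for all $f\in\mathcal A_{n+1}$.

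Let $X$ be a polynomial vector field with $X\mathcal A_n\subset\mathcal A_{n+1}$. For $f\in\mathcal A_n$,
$$df_{\sigma\theta}\big(d\sigma_\theta X(\theta)\big)=(Xf)(\theta)=(Xf)(\sigma\theta)=df_{\sigma\theta}\big(X(\sigma\theta)\big).$$
These differentials span the cotangent space at $\sigma\theta$, so $d\sigma_\theta X(\theta)=X(\sigma\theta)$. By the chain rule, for a polynomial $h$ of *any* degree,
$$h\circ\sigma=h\quad\Longrightarrow\quad(Xh)\circ\sigma=Xh.\tag{4}$$

With $\lambda_a=\sum_b\kappa_{ab}w_b$, take
$$X_1=\sum_a\lambda_a\alpha_a\frac{\partial}{\partial\alpha_a},\qquad X_2=\sum_aw_a\frac{\partial}{\partial\alpha_a},\qquad X_3=\sum_{a,b}w_a\kappa_{ab}\alpha_b\frac{\partial}{\partial\alpha_a}.$$
Each acts on $\rho(H)$ by modifying one marked vertex and summing over the choice of that vertex. The first attaches a plain leaf. The second removes the mark. The third removes the mark and attaches a marked leaf. All three therefore map $\mathcal A_n$ into $\mathcal A_{n+1}$.

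Apply (4) repeatedly, starting from $h=\sum_a\alpha_a$. For all $j,l\ge0$, the map $\sigma$ preserves
$$X_1^jh=\sum_a\alpha_a\lambda_a^j,\qquad X_2X_1^jh=\sum_aw_a\lambda_a^j,\qquad X_2X_1^lX_3X_1^jh=\sum_{a,b}w_a\lambda_a^j\,\kappa_{ab}\,w_b\lambda_b^l .$$
Suppose the $\lambda_a$ are distinct and the $w_a$ are nonzero. The second family then determines the $K$ pairs $(w_a,\lambda_a)$ up to order. By Vandermonde inversion, the other two determine $\alpha$ and $\kappa$. Thus an open part of $V$ lies in the union of the graphs of the relabelings. This union is algebraic and $V$ is irreducible, so all of $V$ lies in it. ∎

To prove Theorem 1(a), first suppose $K\le2^n$. Then Proposition 2 applies with $r=\lfloor(n-3)/2\rfloor$, and its proof determines $\theta$. Otherwise, apply Lemmas 2 and 3 with $n-1$ in place of $n$, enlarging the constant. In both cases $\theta$ is determined up to relabeling. Since $K\le g_{n-1}$, Proposition 1 identifies every $\mu(t)$. ∎

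### A.4 Proof of Theorem 1(b) (non-identification)

We first show that many graphs can be made to share a partial description. Let $\beta=\lceil n^{3/4}\rceil$. An *outline* of a connected graph $H$ on $[k]$, where $2\le k\le n$, consists of:

- a vertex $v$ that is not a cut vertex;
- a spanning tree $F$, rooted at $v$, that contains all edges at $v$;
- a set $S$ of children and grandchildren of $v$, which contains the parent of each grandchild in it, and in which no vertex has more than $\beta$ children;
- the graph $H-(S\cup\{v\})$.

**Lemma 4.** *Outlines can be assigned to all such graphs so that at most $2^{0.245n^2+o(n^2)}$ distinct outlines occur.*

*Proof.* For each non-cut vertex $v$, build a set $S_v$ as follows. Start with the neighbors of $v$, and visit each neighbor $u$ once. If $u$ has at least $\beta$ neighbors outside the current $S_v\cup\{v\}$, add $\beta$ of them as children of $u$, and call $u$ *used*. At most $n/\beta$ vertices are used. Each unused neighbor of $v$ has at most $\beta$ neighbors outside $S_v$.

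Suppose $|S_v|\ge0.3n$ for some non-cut $v$. Take $S=S_v$, and extend the tree just built to a spanning tree. There are $n^{O(n)}$ choices of $(k,v,F,S)$. The remaining graph has at most $0.7n$ vertices, so there are at most $2^{0.245n^2}$ choices for it.

For every other graph, take $S=\emptyset$ and any admissible $v$ and $F$. It suffices to count these graphs. Let $\Gamma$ be the set of cut vertices.

*Case 1: $|\Gamma|\ge0.3n$.* The graph has at least $0.3n+1$ blocks, counting bridges as blocks. Their sizes $k_j\ge2$ satisfy $\sum_j(k_j-1)=k-1$. By convexity, $\sum_j\binom{k_j}2\le0.245n^2+n$. The vertex sets of the blocks can be chosen in $n^{O(n)}$ ways, and every edge lies in a block. This gives the bound.

*Case 2: $|\Gamma|<0.3n$.* A random choice gives a set $V_0$ of $O(\sqrt n\log n)$ non-cut vertices such that every vertex with at least $\sqrt n$ non-cut neighbors has a neighbor in $V_0$. Call a vertex *exceptional* if it is used for some $v\in V_0$. There are $O(n^{3/4}\log n)$ exceptional vertices.

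For each other vertex $u$, let $C_u=S_v$ for a neighbor $v\in V_0$, or $C_u=\Gamma$ if there is no such neighbor. Then $|C_u|<0.3n$, and $u$ has at most $\beta$ neighbors outside $C_u$.

The exceptional vertices and the sets $C_u$ can be described with $O(n^{3/2}\log n)$ bits. There are $O(n^{7/4}\log n)$ edges that touch an exceptional vertex or join some $u$ to a vertex outside $C_u$. They can be listed with $o(n^2)$ bits. Every other edge is one of the at most $0.15n^2$ pairs with $u'\in C_u$ and $u\in C_{u'}$. So this case contains at most $2^{0.15n^2+o(n^2)}$ graphs. ∎

Now let vertices carry labels from the set $\{0,1\}\sqcup\mathcal T$. Given a weight vector $\ell_c\in\mathbb C^K$ for each label $c$, define $\rho(H)$ as before, with the factor $\ell_c(\phi(v))$ at a vertex $v$ labeled $c$. Let $\mathcal H$ contain one representative of each isomorphism class of connected labeled graphs with $2$ to $n$ vertices. Then $|\mathcal H|\le2^{n^2/2+O(n\log n)}$.

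**Lemma 5.** *For a suitable constant $C$ and large $n$, suppose $\log_2K\ge n^2/4+Cn^{7/4}$. Then the gradients $\nabla_\kappa\rho(H)$, $H\in\mathcal H$, are linearly independent for generic $(\ell,\kappa)$.*

*Proof. Step 1: batches and hosts.* Group the members of $\mathcal H$ by outline and vertex labels. Split each group into *batches* of at most $K_0=\lceil2^{n^2/4}\rceil$ graphs, using as few batches as possible, and number the graphs in each batch. By Lemma 4, there are at most $2^{n^2/4+O(n\log n)}$ batches.

Fix a batch, with its $k$, $v$, $F$ and $S$. For $H$ in the batch and $i\ne v$, define the *record* $\mathrm{rec}_H(i)$. If $i\notin S$, the record is just $i$. If $i\in S$, it consists of $i$ together with the adjacency rows in $H$ of $i$ and of its children in $S$. We call $i$ the *color* of the record.

The *host* of the batch is a graph whose vertices are the records that occur. It has at most $n2^{(\beta+1)n}$ vertices. Two records are linked if they equal $\mathrm{rec}_H(i)$ and $\mathrm{rec}_H(j)$ for some $H$ in the batch and some edge $ij$ of $H$. The host has two properties.

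1. The records of $H$ induce exactly $H-v$. This is because the status of a pair is stored in a record when the pair meets $S$, and in the outline otherwise.
2. If $j$ is a child of $i\ne v$ in $F$, the only record of color $j$ linked to $\mathrm{rec}_H(i)$ is $\mathrm{rec}_H(j)$. If $j\notin S$, there is only one record of color $j$. If $j\in S$, its record is determined by that of its parent.

*Step 2: the test point.* For each batch, make one copy of the host for each subset $R\subset E(F)$. Each vertex of each copy is a type. It has weight one for the label of its color and weight zero for the other labels.

Add *outer* types $(j,c)$, one for each $j\le K_0$ and each label $c$. Such a type has weight $\varepsilon$ for label $c$ and weight zero for the others. Whenever $H$ is the $j$th graph of a batch and its root has label $c$, link $(j,c)$ to $\mathrm{rec}_H(i)$ in every copy, for each neighbor $i$ of the root. For these links, give the outer type the color $v$.

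Finally, in copy $R$, delete every link whose pair of colors belongs to $R$, including links to outer types. Set $\kappa=1$ on the remaining links and $\kappa=0$ elsewhere.

This uses at most $2^{n^2/4+O(n^{7/4})}$ types. Add types of weight zero to reach $K$.

*Step 3: a triangular matrix.* Let $H\in\mathcal H$ have $k$ vertices, and let $a$ be its outer type. Let $\partial_R$ be the sum of $\partial/\partial\kappa_{au}$ over the types $u$ in copy $R$ of its host that are linked to $a$. Define
$$M(H',H)=\lim_{\varepsilon\to0}\ \varepsilon^{-1}\sum_{R\subset E(F)}(-1)^{|R|}\,\partial_R\,\rho(H').$$

In the limit, exactly one vertex $v'$ of $H'$ maps to an outer type, and that type is $a$. The differentiated edge joins $v'$ to a component $J$ of $H'-v'$, and all of $J$ must map into copy $R$. The other components contribute a factor that does not depend on $R$. By inclusion and exclusion, the sum over $R$ retains exactly the homomorphisms of $J+v'$ into the undeleted host, with $v'\mapsto a$, that use every edge of $F$ as a pair of colors.

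Such a map uses every color, so $J$ has at least $k-1$ vertices. Hence $M(H',H)=0$ if $H'$ has fewer than $k$ vertices.

If $H'$ has exactly $k$ vertices, each color is used once. The edges at $a$ force the records of the children of $v$ to be those of $H$. By property 2, the other edges of $F$ force all remaining records to be those of $H$. By property 1, $H'$ is isomorphic to a spanning subgraph of $H$, with the same labels.

Finally, $M(H,H)>0$. All retained terms are nonnegative, and the map $i\mapsto\mathrm{rec}_H(i)$ is retained because $H-v$ is connected.

Order $\mathcal H$ by decreasing number of vertices, and then by increasing number of edges. In this order $M$ is triangular with a positive diagonal. So the gradients are independent for small $\varepsilon\neq0$, and hence generically. ∎

To prove Theorem 1(b), let $d(t)$ be the own-treatment coordinate of $t$, and put
$$\ell_0=w,\qquad\ell_1=w\pi,\qquad\ell_t=w\,[\pi]_{d(t)}\,y_t ,$$
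with products taken type by type. On the interior of the parameter space this is a smooth change of coordinates, given by polynomials. So the conclusion of Lemma 5 holds for generic $(\theta,y)$. Generically, we also have $\pi_1\ne\pi_2$.

Consider the probability of a given value of $(\mathbf Y,\mathbf D,\mathbf W)$. It is a sum over type assignments. Each pair contributes $\kappa$ or $1-\kappa$. A unit with $Y_i=1$ contributes $\ell_{T_i}$. A unit with $Y_i=0$ contributes $\ell_1-\ell_{T_i}$ if treated, and $\ell_0-\ell_1-\ell_{T_i}$ if not. Expanding the product and factoring over components shows that this probability is a fixed polynomial in the totals $\sum_a\ell_c(a)$ and the densities $\rho(H)$, $H\in\mathcal H$.

Fix $t$. Increase $\ell_t(1)$ by a small $\delta$ and decrease $\ell_t(2)$ by $\delta$. The totals do not change. By Lemma 5 and the implicit function theorem, a small change in $\kappa$ restores every $\rho(H)$. The new parameters are interior and give the same distribution of the data. Yet $\mu(t)$ has changed by
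$$\delta\left(\frac1{[\pi_1]_{d(t)}}-\frac1{[\pi_2]_{d(t)}}\right)\neq0,$$
while $\mu(t')$ is unchanged for every $t'\neq t$. ∎

### A.5 Proof of Proposition 3 (asymptotic normality)

The pair $(\mathbf D,\mathbf W)$ takes finitely many values. Their probabilities are polynomials in $\theta$ and are positive at the truth. For generic $\theta$, they determine $\theta$ up to relabeling on the closed parameter set. Their Jacobian generically has full column rank, since otherwise the constant rank theorem would contradict identification.

By compactness, $\hat\theta$ is consistent after relabeling, and relabeling does not affect (2). The Fisher information is nonsingular. By the implicit function theorem, with probability tending to one, $\hat\theta$ is a smooth function of the empirical frequencies of $(\mathbf D,\mathbf W)$.

The proof of Proposition 1 shows that the posterior vectors $p_1(\theta)$, over configurations with $T_1=t$, span $\mathbb R^K$. Hence $\mathbb E[1\{T_1=t\}\,p_1p_1^\top]$ is invertible. By Assumption 3, $\mathbb E[Y_1\mid\mathbf D,\mathbf W]=p_1^\top y_t$ on the event $T_1=t$. The population version of (2) is therefore $w^\top y_t=\mu(t)$.

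It follows that, with probability tending to one, $\hat\mu$ is a smooth function of the sample mean of a finite-dimensional vector. Its entries are the configuration indicators and their products with $Y_1,\dots,Y_n$. This vector is independent across groups and has finite variance. The central limit theorem and the delta method, together with their bootstrap versions, complete the proof. ∎
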